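# Relax-and-split creates local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relax-and-split (RS) method of Zheng and Aravkin replaces a nonsmooth nonconvex objective $h(Ax)$ by a relaxation with parameter $\nu$. We ask how the number of local minimizers depends on $\nu$. For the periodic extension of $||z|-1|$ and every matrix $A\in\mathbb R^{m\times n}$ in general position, their density is a strictly increasing polynomial on $[0,1]$. The increase is exponential in $n$ when the leverage scores are small. For tall Gaussian matrices, a small relaxation raises the expected density exponentially for every periodic piecewise linear loss without flat pieces. We also prove an exponential increase in the expected number of local minimizers for noiseless Gaussian phase retrieval, for small and for large $\nu$. With a ridge term and a periodic loss, in contrast, the mean total count is an explicit determinant that never increases.

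## 1 Introduction

Nonconvex objectives are often smoothed in the hope that poor local minimizers will disappear. We examine this hope for *nonconvex-composite* problems
$$\min_x\ F_0(x):=\sum_{i=1}^m h_i(\langle a_i,x\rangle)+g(x), \tag{1}$$
where $A=[a_1,\dots,a_m]^\top\in\mathbb R^{m\times n}$, $m>n$, and $g$ is convex. Zheng and Aravkin (2018) proposed the relaxation
$$\min_{x,w}\ \sum_{i=1}^m h_i(w_i)+\frac1{2\nu}\|Ax-w\|^2+g(x). \tag{2}$$
Their RS algorithm minimizes (2) alternately in $w$ and in $x$. Its distinguishing feature is that the losses may have inward kinks, so they need not be weakly convex.

### 1.1 Examples

**Example 1 (Wrapped regression).** Let $h(z)=\operatorname{dist}(z,2\mathbb Z+1)$, which equals $||z|-1|$ on $[-2,2]$, and let $h_i(z)=h(z-b_i)$. Then (1) is $\ell_1$ regression with responses known only modulo 2, as in phase unwrapping.

**Example 2 (Periodic losses).** More generally, $h$ may be any periodic piecewise linear function, with wells of unequal depths and slopes.

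**Example 3 (Sharp phase retrieval).** Let $h_i(z)=||z|-b_i|$ with $b=|Ax^*|$. This is the real version of the first application of RS.

### 1.2 Local Minimizers of the Relaxed Model

Eliminating $w$ from (2) leaves
$$F_\nu(x):=\sum_{i=1}^m (h_i)_\nu(\langle a_i,x\rangle)+g(x),$$
where $(h_i)_\nu$ is the Moreau envelope. Each local minimizer of $F_\nu$ gives a local minimizer of (2). Our question is whether $F_\nu$ has fewer local minimizers than $F_0$.

If $A$ were the identity and $g=0$, it could not have more. Indeed, at a local minimizer of a Moreau envelope, the envelope touches the original function from below. For tall matrices the opposite can happen. In Example 1 with $g=0$, one unknown and two rows $a_1>a_2>0$, the mean number of local minimizers per unit length is
$$\tfrac12\left(a_1+\nu a_2^2/a_1\right),\qquad 0\le\nu\le1 .$$

**Contributions.** We show that this increase is a general phenomenon.

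- We compute the density of local minimizers exactly for periodic piecewise linear losses, and show that each of these minimizers attracts RS (Theorem 2).
- For Example 1 the density is strictly increasing on $[0,1]$ for *every* $A$ in general position (Theorem 3). We bound the increase exponentially from both sides (Theorem 4).
- For Example 2 with Gaussian $A$ we find the exact exponent. For small $\nu$, the increase is governed by the cubes of the slope jumps at the inward kinks (Theorem 5).
- With a ridge term, the mean total count is nonincreasing (Theorem 6).
- For Example 3 with Gaussian $A$, small and large values of $\nu$ both give exponentially more local minimizers in expectation than $\nu=0$ (Theorem 7).

### 1.3 Related Work

Zheng and Aravkin (2018) prove rates of convergence to stationarity and suggest continuation in $\nu$. Zheng et al. (2018) study how a relaxation of this kind improves conditioning. The use of smoothing to remove local minimizers goes back at least to Blake and Zisserman (1987). Examples in which Gaussian blurring creates extrema are known (Lifshitz and Pizer, 1990).

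Kac–Rice formulas have been used to count critical points of Gaussian fields (Fyodorov, 2004) and of smooth empirical risks (Maillard et al., 2020; Asgari et al., 2025). Maillard et al. (2026) treat a smooth phase retrieval loss. The closest nonsmooth work is that of Wang et al. (2026), who count sharp spurious minimizers of an empirical risk by enumerating active sets, as we do at $\nu=0$. These papers study random models. We know of no earlier comparison of the counts along the relaxation (2), and Theorems 3 and 4 hold for deterministic matrices in every dimension.

The endpoints of our polynomial are classical quantities. At $\nu=1$ it is the volume of a section of the cube, bounded by Vaaler (1979) and Ball (1989); see arXiv:2612.43008 for a stability version of Vaaler's bound. At $\nu=0$ it is the volume of a projection of the cross-polytope, bounded by Barthe (1998) and Ivanov (2026). The theorems of Ivanov and Vaaler together order the two endpoints. Theorem 3 joins them by a monotone chain of sums over faces. The endpoint estimate in Theorem 4 adds Jensen's inequality to Ivanov's Gaussian solid-angle argument.

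### 1.4 Road map

Section 2 fixes notation. Section 3 treats periodic losses with $g=0$, Section 4 adds a ridge term, and Section 5 turns to phase retrieval. All proofs are in Appendix A.

## 2 Notation and Preliminaries

**Matrices.** Put $d=m-n$. The submatrix of rows indexed by $I$ is $A_I$. The leverage scores are $\ell_i=a_i^\top(A^\top A)^{-1}a_i$. They sum to $n$, and $\ell:=\max_i\ell_i$.

**Envelopes and Kinks.** We write $h_\nu(z)=\min_w\{h(w)+(z-w)^2/2\nu\}$ and $h_0=h$. A kink is *outward* if the slope jumps up, and *inward* if it jumps down.

**Sections of the Cube.** A section of $[-1,1]^N$ by a linear subspace of codimension $n$ has volume at least $2^{N-n}$ (Vaaler, 1979) and at most $2^{n/2}2^{N-n}$ (Ball, 1989). By Brunn's theorem, the upper bound also holds for affine subspaces.

**Brascamp–Lieb Inequalities.** Let unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^\top=\mathrm{Id}$. For integrable $f_i\ge0$,
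$$\int\prod_i f_i(\langle u_i,x\rangle)^{c_i}dx\ \le\ \prod_i\Big(\int f_i\Big)^{c_i}\ \le\ \int\sup_{x=\sum c_i\theta_iu_i}\prod_i f_i(\theta_i)^{c_i}\,dx. \tag{3}$$
See Ball (1989) for the left inequality and Barthe (1998) for the right one.

**Kac–Rice Formula.** Let $\Gamma$ be a standard Gaussian matrix. Let $X(u,\Gamma)$ be a tangent vector field on a sphere, defined and smooth on an open set of pairs $(u,\Gamma)$. Suppose $\Gamma\mapsto X(u,\Gamma)$ is a submersion. Then the expected number of nondegenerate zeros is
$$\int p_{X(u)}(0)\ \mathbb E\big[\,|\det \partial_uX|\ \big|\ X(u)=0\big]\,du. \tag{4}$$
The density and the conditional law are those given by the coarea formula on that open set. The identity follows by integrating over the manifold $\{X=0\}$ in two ways (Blum et al., 1998, Chapter 13).

## 3 Landscape Analysis for RS

In this section $g=0$ and $h_i(z)=h(z-b_i)$.

**Assumption 1.** The function $h$ is continuous, $T$-periodic and piecewise linear, with finitely many kinks per period. Its set of slopes $\mathcal S$ does not contain $0$.

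**Assumption 2 (General position).** The rows of $A$ are nonzero. Whenever $A^\top y=0$, the rows $a_i$ with $y_i\notin\mathcal S$ span $\mathbb R^n$.

Assumption 2 holds for almost every $A$. Generically any $n$ rows are independent, and no sum $\sum_{i\notin I}s_ia_i$ with $s_i\in\mathcal S$ and $|I|<n$ lies in the row space of $A_I$.

Table 1 summarizes the results of this and the next two sections.

| Loss | Matrix | Relaxed mean count / original mean count |
|---|---|---|
| Example 1 | general position | strictly increasing for $\nu\in[0,1]$ |
| Example 1, $\nu=1$ | general position | between $e^{0.18(1-\ell)n}$ and $(2e)^{n/2}$ |
| Example 2, small $\nu$ | Gaussian, $m\gg n$ | $(1-\nu\Theta/\sigma_0^2+o(1))^{-n/2}$ |
| Example 2 with ridge | nonzero rows | nonincreasing in $\nu$ |
| Example 3 | Gaussian, $m\gg n$ | at least $(\gamma(\nu)-o(1))^n$ |

*Table 1: Effect of the relaxation. The constants are defined below.*

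### 3.1 General Case

**Lemma 1.** *Let Assumption 1 hold and $\nu\ge0$. Apart from finitely many points, each period of $h_\nu$ splits into finitely many disjoint pieces of two types:*

- *linear pieces, which are open intervals on which $h_\nu$ is affine with slope in $\mathcal S$;*
- *curved pieces $c+\nu J_c$, where $c$ is an outward kink of $h$, $J_c$ is an open interval depending on $\nu$, and $h_\nu$ is locally convex at $c+\nu y$ with subgradient $y$ for $y\in J_c$.*

*Each remaining point is an inward kink of $h_\nu$, or an endpoint of a linear piece at which $h_\nu$ is differentiable. With sums over one period, define*
$$k_\nu=\frac1T\sum_c\mathbf 1_{J_c},\quad \kappa_\nu=\int k_\nu,\quad \sigma_\nu^2=\frac1T\int_0^T(h_\nu')^2,\quad \Theta=\frac1{6T}\sum_{\text{inward kinks of }h}|\text{slope jump}|^3 .$$
*Then $\kappa_\nu$ is positive and nonincreasing in $\nu$, and $\Theta>0$. There is $\nu_0>0$ such that*
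$$\kappa_\nu=\kappa_0,\qquad \sigma_\nu^2=\sigma_0^2-\nu\Theta\qquad(0\le\nu<\nu_0).$$

The last identity is the classical law of energy dissipation at shocks for Burgers' equation, which $h_\nu'$ solves with $\nu$ as time.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\nu\ge0$, and let $b$ be uniform on $[0,T)^m$. The expected number of local minimizers of $F_\nu$ in a Borel set $\Omega$ is $\rho(\nu)\operatorname{vol}(\Omega)$, where*
$$\rho(\nu)=\sum_{B}|\det A_B|\ \mathbb E\prod_{i\in B}k_\nu(y_i),\qquad y_B=-A_B^{-\top}A_{B^c}^\top Y. \tag{5}$$
*Here $B$ ranges over the sets of $n$ independent rows, and the $d$ entries of $Y$ are independent values of $h_\nu'$ at uniform points of $[0,T)$. Moreover, for almost every $b$:*

*(a) If $\nu>0$, every local minimizer is a fixed point of RS and attracts nearby points at a linear rate.*

*(b) If $A^\top k\ne0$ for all nonzero $k\in\mathbb Z^m$, the number of local minimizers in a ball of radius $R$ about the origin, divided by its volume, tends to $\rho(\nu)$ as $R\to\infty$.*

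### 3.2 Sharp Wells Case

We now take $h$ from Example 1. For $\nu\ge1$ we have $h_\nu=h^2/2\nu$, so $\rho(\nu)=\rho(1)$. It suffices to consider $\nu\in[0,1]$.

A linear change of variables multiplies $\rho$ by a constant, so we normalize $A^\top A=\mathrm{Id}$. The dual variables range over the polytope
$$K=\ker A^\top\cap[-1,1]^m .$$
A face $G$ of $K$ is obtained by fixing $y_S=s\in\{\pm1\}^S$. With $I=S^c$, put
$$M_G=A_I^\top A_I,\qquad \xi_G=-M_G^{-1}A_S^\top s,\qquad \mathcal E(G)=\xi_G^\top M_G\,\xi_G,$$
$$\mu(G)=(\det M_G)^{1/2}\operatorname{vol}(G),\qquad W_j=\sum_{\dim G=j}\mu(G).$$
Volumes of faces are taken in their own dimension, and a vertex has volume 1.

**Theorem 3.** *For Example 1 under Assumption 2,*
$$\rho(\nu)=2^{-m}\sum_{j=0}^d\nu^j(1-\nu)^{d-j}W_j\qquad(0\le\nu\le1), \tag{6}$$
*and*
$$(j+1)W_{j+1}-(d-j)W_j=\sum_{\dim G=j}\mu(G)\,\mathcal E(G)\qquad(0\le j<d). \tag{7}$$
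*Consequently $W_j/\binom dj$ is nondecreasing in $j$, and $\rho$ is strictly increasing on $[0,1]$.*

A local minimizer whose dual variable lies in the relative interior of $G$ moves with velocity $dx/d\nu=\xi_G$. By (6) and (7), $(1-\nu)\rho'/\rho$ is therefore the average of $\|A_I\,dx/d\nu\|^2$ over all local minimizers. The net rate at which minimizers appear is determined by the mean squared speed of those already present.

**Theorem 4.** *In the setting of Theorem 3, there is an absolute constant $c_0>0$ such that*
$$\frac{\rho(\nu)}{\rho(0)}\ge \exp\big(n(c_0\nu-\ell/2)\big)\qquad(0\le\nu\le1).$$
*Moreover,*
$$\exp\Big(\big(\tfrac12-\tfrac1\pi\big)(1-\ell)\,n\Big)\le\frac{\rho(1)}{\rho(0)}\le(2e)^{n/2}.$$

### 3.3 Gaussian Case

**Theorem 5.** *Let Assumption 1 hold, fix $\nu\ge0$, and let $A$ have independent $N(0,1)$ entries. Let $Y$ be as in Theorem 2. Independently, let $U\in\mathbb R^n$ have independent entries with density $k_\nu/\kappa_\nu$. Then*
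$$\mathbb E\rho(\nu)=\frac{m!}{d!}\Big(\frac{\kappa_\nu}{\sqrt{2\pi}}\Big)^n\ \mathbb E\,\frac{\|Y\|^2}{(\|Y\|^2+\|U\|^2)^{n/2+1}} .$$
*As $m/n\to\infty$,*
$$\Big(\frac{\mathbb E\rho(\nu)}{\mathbb E\rho(0)}\Big)^{1/n}\longrightarrow\frac{\kappa_\nu\,\sigma_0}{\kappa_0\,\sigma_\nu}.$$
*For $0<\nu<\nu_0$ the limit equals $(1-\nu\Theta/\sigma_0^2)^{-1/2}>1$.*

For Example 1 the limit is $(1-2\nu/3)^{-1/2}$ on all of $[0,1]$.

The formula explains the effect. A small relaxation preserves the total positive curvature $\kappa_\nu$ and lowers the typical slope $\sigma_\nu$. Smaller slopes make the equation $A^\top y=0$ easier to satisfy.

## 4 Regularized Nonconvex-Composite Models

With a ridge term there are finitely many local minimizers for almost every $b$, and we can count them all.

**Theorem 6.** *Let Assumption 1 hold, let $A$ have nonzero rows, and let $g(x)=\frac12x^\top Qx$ with $Q\succ0$. For $b$ uniform on $[0,T)^m$, the expected total number of local minimizers of $F_\nu$ is*
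$$\det\big(\mathrm{Id}+\kappa_\nu Q^{-1}A^\top A\big).$$
*It is nonincreasing in $\nu$ and constant on $[0,\nu_0)$. For Example 1 it is constant on $[0,1]$.*

This is consistent with Theorem 3. Even for small $Q$, the total includes distant points where the tilt $Qx$ is substantial, whereas $\rho$ is the density at zero tilt.

## 5 Application to Sharp Phase Retrieval

Example 3 is not periodic, and its data are generated by a signal. Let $A$ have independent $N(0,1)$ entries, let $\|x^*\|=1$, and take $b=|Ax^*|$ and $g=0$. Then
$$F_\nu(x)=\sum_iH_\nu(|\langle a_i,x\rangle|-b_i),$$
where the Huber function $H_\nu$ is the envelope of $|\cdot|$. Let $N_\nu$ be the number of local minimizers.

For $\nu>0$ put $\psi=H_\nu'$. Let $Z_1,Z_2$ be independent standard normals, and let $r_\nu>0$ be the unique minimizer of $r\mapsto\mathbb EH_\nu(r|Z_1|-|Z_2|)$. Define
$$\gamma(\nu)=\frac{\mathbb E\,\psi(|Z_2|)}{\big(\mathbb E\,\psi(r_\nu|Z_1|-|Z_2|)^2\big)^{1/2}} .$$

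**Theorem 7.** *Fix $\nu>0$. Let $n\to\infty$ with $m/n\to\infty$ and $m\le n^{O(1)}$. Then*
$$(\mathbb EN_0)^{1/n}\le(1+o(1))\sqrt{\frac{2em}{\pi n}},\qquad (\mathbb EN_\nu)^{1/n}\ge(\gamma(\nu)-o(1))\sqrt{\frac{2em}{\pi n}} .$$
*Furthermore,*
$$\gamma(\nu)=1+\Big(\frac2{\sqrt3}-1\Big)\frac{\nu}{\sqrt{2\pi}}+o(\nu)\quad(\nu\downarrow0),\qquad \lim_{\nu\to\infty}\gamma(\nu)=\Big(\frac\pi2-\frac2\pi\Big)^{-1/2}>1.03 .$$
*Hence $\mathbb EN_\nu/\mathbb EN_0$ grows at least exponentially in $n$ for every sufficiently small and every sufficiently large fixed $\nu$.*

## 6 Discussion

In the unregularized models studied here, the simple subproblems of RS come with additional local minimizers. For wrapped regression this holds for every matrix in general position and every $\nu>0$. In that model, continuation with $\nu\downarrow0$ begins with the objective that has the most local minimizers.

These counts do not measure basins of attraction, so they do not conflict with the success of RS from a good initial point. Theorem 7 compares expectations, and we have not proved $\gamma(\nu)>1$ for intermediate $\nu$. The best upper bound in Theorem 4 also remains open. Taking $n$ disjoint copies of the two-row example of Section 1.2 shows that it is at least $2^n$.

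## References

- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
- K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, pages 251–260. Springer, 1989.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134:335–361, 1998.
- A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
- L. Blum, F. Cucker, M. Shub and S. Smale. *Complexity and Real Computation*. Springer, 1998.
- Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 92:240601, 2004.
- G. Ivanov. The maximal volume of projections of the cross-polytope. arXiv:2607.12072, 2026.
- L. Lifshitz and S. Pizer. A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Trans. Pattern Anal. Mach. Intell.*, 12:529–540, 1990.
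- A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020.
- A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.
- *Quantitative stability of Vaaler–Meyer–Pajor extremal volume sections*. arXiv:2612.43008.
- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83:543–553, 1979.
- P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
- P. Zheng and A. Aravkin. Relax-and-split method for nonsmooth nonconvex problems. arXiv:1802.02654, 2018.
- P. Zheng, T. Askham, S. Brunton, J. N. Kutz and A. Aravkin. A unified framework for sparse relaxed regularized regression: SR3. arXiv:1807.05411, 2018.

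## Appendix A. Proofs of Sections 3–5

### Proof of Lemma 1

For $\nu=0$, let $J_c=(h'(c-),h'(c+))$. The curved piece is then the point $c$.

For $\nu>0$, the minimum defining $h_\nu(z)$ is attained at an outward kink or inside a linear segment of $h$. So $h_\nu$ is locally a continuous selection from finitely many parabolas $h(c)+(z-c)^2/2\nu$ and lines with slopes in $\mathcal S$. The kink $c$ is optimal for $z=c+\nu y$ exactly when
$$h(w)\ge h(c)+y(w-c)-(w-c)^2/2\nu\quad\text{for all }w.$$
These $y$ form a closed interval, possibly empty, which shrinks as $\nu$ grows. Let $J_c$ be its interior. If $c$ is a global minimizer of $h$, then $0\in J_c$, so $\kappa_\nu>0$.

The function $h_\nu(z)-z^2/2\nu$ is concave, so all kinks of $h_\nu$ are inward. Parabolas with different centers cannot meet tangentially. This proves the description of the remaining points. A nonconstant periodic $h$ has an inward kink, so $\Theta>0$.

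An optimal $w$ satisfies $|w-z|\le\nu\operatorname{lip}(h)$. Let $\nu_0$ be the least distance between kinks divided by $2\operatorname{lip}(h)$. For $\nu<\nu_0$ we may then treat each kink separately. Let its left and right slopes be $\alpha$ and $\beta$.

- An outward kink has $J_c=(\alpha,\beta)$ and changes $\int(h')^2$ by $-\frac23\nu(\beta^3-\alpha^3)$.
- An inward kink moves by $\nu(\alpha+\beta)/2$ and changes the integral by $\frac\nu2(\alpha+\beta)(\alpha^2-\beta^2)$.

Add $\frac23\nu(\beta^3-\alpha^3)$ at every kink; these terms sum to zero over a period. Each outward kink now contributes $0$, and each inward kink contributes $-\nu(\alpha-\beta)^3/6$. ∎

### Proof of Theorem 2

A *pattern* assigns a piece to each row. Rows $i\in S$ receive linear pieces $L_i$ with slopes $s_i$, and rows $i\in I=S^c$ receive curved pieces $c_i+\nu J_i$. We say that $x$ *solves* the pattern if $z=Ax-b$ and some $y$ satisfy
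$$z_i\in L_i,\ y_i=s_i\ \ (i\in S),\qquad z_i=c_i+\nu y_i,\ y_i\in J_i\ \ (i\in I),\qquad \nabla g(x)+A^\top y=0. \tag{8}$$
We keep $\nabla g$ for use in Theorem 6. A solution is a local minimizer, because $F_\nu$ is convex near it. No point solves two patterns.

Conversely, at a local minimizer no $z_i$ is an inward kink of $h_\nu$. For $\nu>0$, the symmetric second difference of $F_\nu$ with step $ta_i$ would be at most $-\eta|t|+O(t^2)$ for some $\eta>0$. For $\nu=0$ and almost every $b$, the rows that sit at kinks are linearly independent at every $x$. The same argument then applies in a direction that moves only one of them. Hence every local minimizer satisfies (8) with $L_i$ and $J_i$ replaced by their closures.

If this closed system is feasible, $A_I$ has rank $n$ by Assumption 2. Put $M=A_I^\top A_I$. The vector $y_I$ ranges over a translate of $\ker A_I^\top$, which is orthogonal to the range of $A_I$. The affine map
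$$(x,z_S,y_I)\mapsto b=(A_Sx-z_S,\ A_Ix-c_I-\nu y_I)$$
between $m$-dimensional spaces therefore has Jacobian $\nu^{|I|-n}(\det M)^{1/2}$. It is either invertible or has a null image. In both cases the endpoints of the intervals affect only a null set of $b$.

Averaging over $b\in[0,T)^m$ with all pieces is the same as integrating over $b\in\mathbb R^m$ with the pieces of one period and dividing by $T^m$. The expected count is thus $\rho(\nu)\operatorname{vol}(\Omega)$, where
$$\rho(\nu)=T^{-m}\sum_{\text{patterns}}\Big(\prod_{i\in S}|L_i|\Big)\nu^{|I|-n}(\det M)^{1/2}\operatorname{vol}_{|I|-n}(D), \tag{9}$$
and $D=\{y_I\in\prod_{i\in I} J_i: A_I^\top y_I=-A_S^\top s\}$.

For $B\subset I$ with $|B|=n$, let $D_B$ be the projection of $D$ onto the coordinates $I\setminus B$. This projection multiplies volume by $|\det A_B|(\det M)^{-1/2}$. By the Cauchy–Binet formula,
$$(\det M)^{1/2}\operatorname{vol}(D)=\sum_B|\det A_B|\operatorname{vol}(D_B).$$
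Insert this in (9), use $dz_i=\nu\,dy_i$ on $I\setminus B$, and sum over the patterns with $B$ fixed. The result is (5).

(a) Near a solution $\bar x$ of (8), the $w$-update is $w_I=b_I+c_I$, $w_S=A_Sx-\nu s$. One RS iteration therefore multiplies $x-\bar x$ by $(A^\top A)^{-1}A_S^\top A_S$. Since $M\succ0$, this map is a strict contraction in the norm $\|A\cdot\|$.

(b) The action $b\mapsto b-Ax$ of $\mathbb R^n$ on the torus fixes no nontrivial character, so it is ergodic. Let $f(b)$ be the number of local minimizers in $[0,1)^n$. By Wiener's pointwise ergodic theorem, the average of $f(b-Ax)$ over $\|x\|\le R$ tends to $\mathbb Ef=\rho(\nu)$ for almost every $b$. The count in the ball of radius $R$ lies between the integrals of $f(b-Ax)$ over the balls of radii $R\pm\sqrt n$. ∎

### Proof of Theorem 3

At any $y\in K$, the rows with $|y_i|<1$ span $\mathbb R^n$. The coordinates equal to $\pm1$ can therefore be varied independently within $\ker A^\top$. Hence the nonempty sets $\{y\in K:y_S=s\}$ are distinct faces, of dimension $d-|S|$. Each is a facet of exactly $|S|$ faces, obtained by removing one index from $S$.

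A period of $h_\nu$ has one curved piece, with $J=(-1,1)$, and two linear pieces of length $1-\nu$ and slopes $\pm1$. So (9) becomes (6).

To prove (7), give each face $G$ the base point $p_G$ with coordinates $s$ on $S$ and $A_I\xi_G$ on $I$. It satisfies $A^\top p_G=0$, so it lies in the affine hull of $G$. For a face $G'$ of dimension $j+1$, the divergence theorem gives
$$(j+1)\operatorname{vol}(G')=\sum_{G\text{ facet of }G'}\delta(G',G)\operatorname{vol}(G), \tag{10}$$
where $\delta(G',G)$ is the signed distance from $p_{G'}$ to the affine hull of $G$. This holds whether or not $p_{G'}\in G'$.

Suppose $G$ arises from $G'$ by fixing $y_i=s_i$. Write $M,\xi$ and $M',\xi'$ for the data of the two faces, and put $\tau=a_i^\top M^{-1}a_i$. Since $M'=M+a_ia_i^\top$, we have $\det M'=(1+\tau)\det M$. The gradient of $y_i$ along $G'$ has squared norm $1-a_i^\top M'^{-1}a_i=(1+\tau)^{-1}$. Thus
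$$\delta(G',G)=\sqrt{1+\tau}\,\big(1-s_i\langle a_i,\xi'\rangle\big).$$
From $M'\xi'=M\xi+s_ia_i$ we get $\xi'-\xi=(s_i-\langle a_i,\xi'\rangle)M^{-1}a_i$. Taking the inner product with $s_ia_i$ gives
$$1-s_i\langle a_i,\xi\rangle=(1+\tau)\big(1-s_i\langle a_i,\xi'\rangle\big).$$
Combining these identities,
$$(\det M')^{1/2}\,\delta(G',G)=(\det M)^{1/2}\big(1-s_i\langle a_i,\xi\rangle\big).$$

Multiply (10) by $(\det M')^{1/2}$ and sum over $G'$. Using $A_S^\top s=-M_G\xi_G$,
$$(j+1)W_{j+1}=\sum_{\dim G=j}\mu(G)\sum_{i\in S}\big(1-s_i\langle a_i,\xi_G\rangle\big)=\sum_{\dim G=j}\mu(G)\big(d-j+\mathcal E(G)\big).$$
This is (7). Differentiating (6) now gives
$$\rho'(\nu)=2^{-m}\sum_{j<d}\nu^j(1-\nu)^{d-j-1}\sum_{\dim G=j}\mu(G)\mathcal E(G). \tag{11}$$
A facet of $K$ has $A_S^\top s=\pm a_i\ne0$, and hence $\mathcal E>0$. So $\rho'>0$ on $(0,1)$. ∎

### Proof of Theorem 4

Put $V=2^n\rho$. Under our normalization, $\ell_i=\|a_i\|^2$.

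*The endpoints.* We have $V(1)=2^{-d}\operatorname{vol}(K)\in[1,2^{n/2}]$ by the theorems of Vaaler and Ball.

Let $v_i$ be the projection of the $i$th coordinate vector onto $\ker A^\top$. The polar of $K$ in this subspace is $K^\circ=\operatorname{conv}\{\pm v_i\}$. Its facets are the simplices $\operatorname{conv}\{s_iv_i:i\in S\}$, one for each vertex $G$ of $K$. The Gram determinant of these vectors is $\det(\mathrm{Id}-A_SA_S^\top)=\det M_G$. Therefore $W_0=d!\operatorname{vol}(K^\circ)$.

Apply the right side of (3) to the nonzero $v_i$, with $u_i=v_i/\|v_i\|$, $c_i=1-\ell_i$ and $f_i(\theta)=e^{-|\theta|/\sqrt{c_i}}$. The supremum equals $e^{-\|x\|}$ for the norm with unit ball $K^\circ$, and its integral is $d!\operatorname{vol}(K^\circ)$. Since $c\log c\ge c-1$,
$$V(0)\ge\prod_i c_i^{c_i/2}\ge e^{-n/2}. \tag{12}$$

The cones over the facets of $K^\circ$ tile $\ker A^\top$. With independent standard normals $Z_i$, the Gaussian measure of the cone belonging to $G$ is
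$$2^{-d}(\det M_G)^{1/2}\,\mathbb E\exp\Big(\tfrac12\Big\|\sum_{i\in S}|Z_i|s_ia_i\Big\|^2\Big)\ge2^{-d}\mu(G)\exp\Big(\big(\tfrac12-\tfrac1\pi\big)\sum_{i\in S}\ell_i\Big).$$
Here we used Jensen's inequality and $\operatorname{Var}|Z_i|=1-2/\pi$. Since $|S^c|=n$, we have $\sum_S\ell_i\ge n(1-\ell)$. Summing over the vertices gives $V(0)\le\exp(-(\frac12-\frac1\pi)(1-\ell)n)$. Both endpoint bounds follow.

*Intermediate $\nu$.* Let $\varepsilon=e^{-22}$, suppose $\ell/\varepsilon\le\nu\le1/4$, and put $\delta=\varepsilon\nu\ge\ell$. We bound the contribution $V_{\rm slow}$ to $V(\nu)$ from the faces with $\mathcal E\le\varepsilon n$.

Place each index in $I$ independently with probability $\nu$, and choose uniform signs $s$ on $S=I^c$. Put $M=A_I^\top A_I$ and $v=A_S^\top s$. Ball's bound on $\operatorname{vol}(G)$, inserted in (6), gives
$$V_{\rm slow}\le2^{n/2}\nu^{-n}\,\mathbb E\Big[(\det M)^{1/2}\,\mathbf 1\{M\succ0,\ v^\top M^{-1}v\le\varepsilon n\}\Big].$$
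Let $\Sigma=\varepsilon M+\delta\,\mathrm{Id}$. On the indicated event, $v^\top\Sigma^{-1}v\le n$. By Markov's inequality and the Fourier transform of the Gaussian, its probability given $I$ is at most
$$e^{n/2}\,\mathbb E_s\,e^{-v^\top\Sigma^{-1}v/2}\le e^{n/2}(\det\Sigma)^{1/2}(2\pi)^{-n/2}\int e^{-\delta\|\zeta\|^2/2}\prod_{i\in S}|\cos\langle a_i,\zeta\rangle|\,d\zeta .$$

Apply the left side of (3) with $u_i=a_i/\|a_i\|$ and $c_i=\ell_i$. For $i\in I$, the one-dimensional integral divided by $\sqrt{2\pi}$ is $\delta^{-1/2}$. For $i\in S$, the inequality $|\cos t|\le e^{-\operatorname{dist}(t,\pi\mathbb Z)^2/2}$ and $\delta\ge\ell_i$ give
$$\frac1{\sqrt{2\pi}}\int e^{-\delta t^2/2}\,|\cos(\sqrt{\ell_i}\,t)|^{1/\ell_i}dt\le1+2\sum_{k\ge1}e^{-\pi^2(k-1/2)^2/2}<2 .$$
The conditional probability is therefore at most $e^{n/2}2^n(\det\Sigma)^{1/2}\delta^{-\operatorname{tr}M/2}$. Also,
$$\nu^{-n}(\det M\det\Sigma)^{1/2}\le\varepsilon^{n/2}\det(\mathrm{Id}+M/\nu)\le\varepsilon^{n/2}e^{\operatorname{tr}M/\nu}.$$

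Put $\theta=1/\nu+\frac12\log(1/\delta)$, so that $\theta\ell_i\le\theta\delta\le1$. Since $\operatorname{tr}M=\sum_{i\in I}\ell_i$,
$$V_{\rm slow}\le(8e\varepsilon)^{n/2}\prod_i\big(1+\nu(e^{\theta\ell_i}-1)\big)\le(8e\varepsilon)^{n/2}e^{2\nu\theta n}\le(e^4\varepsilon^{1/4})^n=e^{-3n/2}.$$
The third inequality uses $2\nu\theta\le2+1/e+\frac14\log(1/\varepsilon)$.

By (12) and monotonicity, $V(\nu)\ge e^{-n/2}$, so $V_{\rm slow}\le V(\nu)/2$. Then (11) gives $V'/V\ge\varepsilon n/2$ on $[\ell/\varepsilon,1/4]$. Elsewhere $V'\ge0$. For every $\nu\in[0,1]$ we conclude that
$$\log\frac{V(\nu)}{V(0)}\ge\frac{\varepsilon n}2\Big(\frac\nu4-\frac\ell\varepsilon\Big).$$
This is the claim with $c_0=\varepsilon/8$. ∎

### Proof of Theorem 5

Fix $B$ in (5) and condition on $Y$. Almost surely $R=\|Y\|>0$, and $A_{B^c}^\top Y\sim N(0,R^2\mathrm{Id})$. After changing variables to $u=y_B$, the expectation of the term for $B$ is
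$$(2\pi R^2)^{-n/2}\int\prod_ik_\nu(u_i)\ \mathbb E\Big[(\det A_B)^2e^{-\|A_B^\top u\|^2/2R^2}\Big]du .$$
Rotate $u$ onto the first axis. The exponential factor changes the variance of the first row of $A_B$ to $\tau=R^2/(R^2+\|u\|^2)$, and it has total mass $\tau^{n/2}$. The inner expectation is thus $n!\,\tau^{n/2+1}$. Summing over $B$ gives the exact formula.

Now fix $\varepsilon>0$ and let $m/n\to\infty$. The entries of $U$ and $Y$ are bounded, so $\|U\|^2=o(m)$. By Hoeffding's inequality, $R^2/(m\sigma_\nu^2)\in[1-\varepsilon,1+\varepsilon]$ outside an event of probability $2e^{-cm}$, where $c>0$ does not depend on $m,n$. For every $R>0$,
$$\mathbb E_U\frac{R^2}{(R^2+\|U\|^2)^{n/2+1}}\le\Big(\frac{\sup k_\nu}{\kappa_\nu}\Big)^n\frac{\pi^{n/2}}{\Gamma(n/2+1)}\le(C/n)^{n/2}.$$
Relative to $(m\sigma_\nu^2)^{-n/2}$, the exceptional event contributes at most $2e^{-cm}(C'm/n)^{n/2}\to0$. Letting $\varepsilon\downarrow0$,
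$$(\mathbb E\rho(\nu))^{1/n}\sim\sqrt{\frac m{2\pi}}\ \frac{\kappa_\nu}{\sigma_\nu}.$$
The last assertion follows from Lemma 1. ∎

### Proof of Theorem 6

The reduction to (8) used only that the rows are nonzero. Now $x=-Q^{-1}A^\top y$, so $b=-\Lambda y-z$ with $\Lambda=AQ^{-1}A^\top$. For a given pattern, the affine map $(z_S,y_I)\mapsto b$ has Jacobian $\det(\nu\,\mathrm{Id}+\Lambda_{II})$.

Linear pieces occupy a fraction $1-\nu\kappa_\nu$ of each period. Summing over patterns as in (9), the expected count is
$$\sum_I(1-\nu\kappa_\nu)^{m-|I|}\kappa_\nu^{|I|}\det(\nu\,\mathrm{Id}+\Lambda_{II})=\det\big((1-\nu\kappa_\nu)\mathrm{Id}+\kappa_\nu(\nu\,\mathrm{Id}+\Lambda)\big).$$
This equals $\det(\mathrm{Id}+\kappa_\nu\Lambda)=\det(\mathrm{Id}+\kappa_\nu Q^{-1}A^\top A)$. Lemma 1 gives the remaining claims, and in Example 1 we have $\kappa_\nu=1$ on $[0,1]$. ∎

### Proof of Theorem 7

By rotation invariance, take $x^*$ to be the first coordinate vector. Write $x=(t,ru)$, where $u$ is a unit vector in $\mathbb R^{n-1}$. Fix a small $\varepsilon>0$.

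*Step 1: the local minimizers at $\nu=0$.* Up to a constant,
$$F_0(x)=\sum_i\big(|\langle a_i,x-x^*\rangle|+|\langle a_i,x+x^*\rangle|-|\langle a_i,x\rangle|\big).$$
Call a row active if one of its three forms vanishes. Almost surely any $n$ rows are independent, all $b_i$ are positive, and no $x\notin\{0,\pm x^*\}$ has more than $n$ active rows. At such a point, with active set $B$ and small $\Delta$,
$$F_0(x+\Delta)-F_0(x)=\langle v,\Delta\rangle+\sum_{i\in B}\pm|\langle a_i,\Delta\rangle|,\qquad v=\sum_{i\notin B}y_ia_i,$$
where
$$y_i=\operatorname{sign}\langle a_i,x-x^*\rangle+\operatorname{sign}\langle a_i,x+x^*\rangle-\operatorname{sign}\langle a_i,x\rangle\in\{\pm1\}.$$
At a local minimizer, $v$ lies in the row space of $A_B$. Almost surely this forces $|B|=n$. All active kinks must then be outward. So, for some nonconstant $s\in\{\pm1\}^B$,
$$A_Bx=\operatorname{diag}(s)A_Bx^*,\qquad v\in A_B^\top[-1,1]^n. \tag{13}$$

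*Step 2: the upper bound.* Fix $B$ and $s$, with $n_\pm\ge1$ entries equal to $\pm1$. Write $A_B=[q,\Gamma]$, and split $q=q_++q_-$ according to $s$. The equation in (13) reads
$$r\,\Gamma u=(1-t)q_+-(1+t)q_- .$$
Thus $u$ spans the kernel of the projection of $\Gamma$ onto $\{q_+,q_-\}^\perp$. Choose $u$ as a function of that projection, allowing $r$ either sign. Given $q$, the coordinates $\eta=(\eta_+,\eta_-)$ of $\Gamma u$ along $q_\pm/\|q_\pm\|$ are independent standard normals. They are also independent of $\Gamma_\perp=\Gamma(\mathrm{Id}-uu^\top)$. Put
$$\alpha_\pm:=\frac{|r|}{\|x\mp x^*\|}=\frac{\|q_\pm\|}{(\|q_\pm\|^2+\eta_\pm^2)^{1/2}} .$$
The angles $\arcsin\alpha_\pm\in[0,\pi/2]$ are independent, with densities at most $n_\pm\sin^{n_\pm-1}$. The identity
$$\sum_k\binom nk k(n-k)\,\alpha_+^{k-1}\alpha_-^{n-k-1}=n(n-1)(\alpha_++\alpha_-)^{n-2}$$
therefore gives
$$\sum_s\mathbb P(\alpha_++\alpha_-\le1+\varepsilon)\le3n^2(1+\varepsilon)^n. \tag{14}$$

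Condition on $A_B$. The signs $y_i$ depend only on the components of the $a_i$ in the plane spanned by $x$ and $x^*$. The component of $v$ orthogonal to this plane is therefore $N(0,d\,\mathrm{Id}_{n-2})$, independently of the component in the plane. It satisfies the projection of the inclusion (13) with probability at most $(2\pi d)^{-(n-2)/2}\omega$, where $\omega=\operatorname{vol}_{n-2}(\Gamma_\perp^\top[-1,1]^n)$.

By the volume formula for zonotopes and Cauchy–Schwarz, $\omega^2$ is at most $4^{n-2}\binom n2$ times the sum of the squared $(n-2)$-minors of $\Gamma$. That sum has mean $(n-1)n!/2$. Hence
$$\mathbb E[\omega\mid q,\eta]=\mathbb E[\omega\mid q]\le2^nn^2\sqrt{n!}.$$

In the plane, let $\bar u=(0,\operatorname{sign}(r)u)$. The inclusion (13) forces $|\langle v,\bar u\rangle|\le\|\Gamma u\|_1\le\sqrt n\|\eta\|$. But $\langle v,\bar u\rangle$ is a sum of $d$ independent terms with half-normal absolute values, each of mean
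$$\sqrt{2/\pi}\,\big(\alpha_++\alpha_--|r|/\|x\|\big)\ge\sqrt{2/\pi}\,(\alpha_++\alpha_--1).$$
Suppose $\alpha_++\alpha_->1+\varepsilon$ and $\|\eta\|\le\sqrt m$. Since $\sqrt{nm}=o(m)$, the sub-Gaussian tail bound shows that the inequality then has probability at most $e^{-c\varepsilon^2m}$ for large $n$. Also $\mathbb P(\|\eta\|>\sqrt m)=e^{-m/2}$. Together with (14),
$$\mathbb EN_0\le3+\binom mn(2\pi d)^{-(n-2)/2}\,2^nn^2\sqrt{n!}\,\Big(3n^2(1+\varepsilon)^n+2^{n+1}e^{-c\varepsilon^2m}\Big).$$
Taking $n$th roots and letting $\varepsilon\downarrow0$ proves the first bound.

*Step 3: a planar problem for $\nu>0$.* Let $D=r_\nu|Z_1|-|Z_2|$, and put $\kappa=\mathbb P(|D|<\nu)/\nu$ and $\sigma^2=\mathbb E\psi(D)^2$. Integration by parts in the optimality condition $\mathbb E[|Z_1|\psi(D)]=0$ gives
$$r_\nu\kappa=\sqrt{2/\pi}\ \mathbb E\psi(|Z_2|). \tag{15}$$
For $q,p\in\mathbb R^m$ with nonzero entries and $b=|q|$, define the convex function
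$$\varphi(t,r)=\sum_iH_\nu(D_i),\qquad D_i=r|p_i|+t\operatorname{sign}(p_i)q_i-b_i.$$
Put $y_i=\operatorname{sign}(p_i)\psi(D_i)$ and $I=\{i:|D_i|<\nu\}$. Call $(q,p)$ *good* if $\varphi$ has a minimizer at which:

- $r|p_i|>|t|b_i$ and $|D_i|\ne\nu$ for all $i$;
- $q_I$ and $p_I$ are linearly independent;
- $r>(1-\varepsilon)r_\nu$, $\ |I|>(1-\varepsilon)\nu\kappa m$, and $0<\|y\|^2<(1+\varepsilon)\sigma^2m$.

Good pairs form an open set. On it the minimizer is unique and depends smoothly on $(q,p)$, and $\langle y,q\rangle=\langle y,p\rangle=0$.

We claim that independent standard Gaussian vectors form a good pair with probability at least $e^{-O(\log^2m)}$. Condition on $\min_i|p_i|\ge(\log m)^2/m$, an event of that probability. The pairs $(|p_i|,b_i)$ remain independent and identically distributed. Their law tends to that of $(|Z_1|,|Z_2|)$, with uniformly Gaussian tails. The signs $\chi_i=\operatorname{sign}(p_iq_i)$ are uniform and independent of these magnitudes.

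By the law of large numbers and convexity, the magnitudes have the following properties with probability tending to one:

- $\max_i b_i\le2\sqrt{\log m}$ and $\|p\|^2+\|b\|^2\le3m$;
- a minimizer $\hat r$ of $\varphi(0,\cdot)$ equals $r_\nu+o(1)$;
- the empirical distribution function of $r_\nu|p_i|-b_i$ is uniformly within $o(1)$ of that of $D$;
- a fixed positive fraction of the indices satisfy $1\le|p_i|\le2$ and $|r_\nu|p_i|-b_i|<\frac12\min(\nu,r_\nu)$.

The terms of $\varphi$ with these last indices are quadratic on a fixed neighborhood of $(0,r_\nu)$. Their Hessian has diagonal entries of order $m$ and off-diagonal entry $\nu^{-1}\sum\chi_ib_i|p_i|$. By Hoeffding's inequality, $\varphi$ is $cm$-strongly convex on that neighborhood, except with probability $e^{-c'm}$ over the signs.

Next, $\partial_t\varphi(0,\hat r)=\sum_i\chi_ib_i\psi(\hat r|p_i|-b_i)$. Flipping the signs one at a time carries this sum to its negative in steps of size at most $2\max b_i$. Each of the $m+1$ sign vectors along the way is uniform. So $|\partial_t\varphi(0,\hat r)|\le\max b_i$ with probability at least $1/(m+1)$.

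When this bound and strong convexity both hold, the minimizer of $\varphi$ is within $O(\sqrt{\log m}/m)$ of $(0,\hat r)$. Then $|t|b_i=O(\log m/m)<r|p_i|$. The $D_i$ differ from $r_\nu|p_i|-b_i$ by $o(1)$ in mean square, which gives the bounds on $|I|$ and $\|y\|$. The positive definite Hessian above makes $q_I$ and $p_I$ independent.

Finally, ties $|D_i|=\nu$ have probability zero. Once $I$ and all signs are fixed, the minimizer solves a $2\times2$ linear system. For $i\notin I$, its solution makes $D_i$ a quadratic in $|p_i|$ with nonzero leading coefficient. This proves the claim.

*Step 4: the lower bound.* Now write $A=[q,\Gamma]$. For unit vectors $u$ such that $(q,\Gamma u)$ is good, set $p=\Gamma u$ and $X(u)=\Gamma^\top y$. This is a tangent field on $\mathbb S^{n-2}$. At a zero, the point $x=(t,ru)$ satisfies $\nabla F_\nu(x)=A^\top y=0$. No entry of $Ax$ vanishes, so $F_\nu$ is convex near $x$, and $x$ is a local minimizer. Distinct zeros give distinct minimizers.

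Let $\Gamma_\perp$ be the restriction of $\Gamma$ to $u^\perp$. It is independent of $(q,p)$, and $X(u)=\Gamma_\perp^\top y$. Given $(q,p)$, the field therefore has law $N(0,\|y\|^2\mathrm{Id}_{n-2})$. Since $y\ne0$, formula (4) applies for each fixed $q$. Conditionally on $X(u)=0$, the columns of $\Gamma_\perp$ are independent standard Gaussian vectors in $y^\perp$.

For a perturbation $dp\perp y$, the vector $dy$ is supported on $I$, with
$$dy_I=\nu^{-1}(r\,dp+q\,dt+p\,dr)_I,\qquad\langle dy,q\rangle=\langle dy,p\rangle=0.$$
Hence $dy=(r/\nu)\Pi\,dp$, where $\Pi$ projects onto the vectors supported on $I$ and orthogonal to $q$ and $p$. At a zero, then, $\partial_uX=(r/\nu)\Gamma_\perp^\top\Pi\,\Gamma_\perp$.

The range of $\Pi$ meets $y^\perp$ in dimension at least $|I|-3$. So $\Gamma_\perp^\top\Pi\,\Gamma_\perp$ dominates a Wishart matrix of size $n-2$ with $|I|-3$ degrees of freedom, whose mean determinant is at least $(|I|-n)^{n-2}$. For large $n$, (4) gives
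$$\mathbb EN_\nu\ge\operatorname{vol}(\mathbb S^{n-2})\ \mathbb E\bigg[\mathbf 1_{\rm good}\Big(\frac{r\,(|I|-n)}{\nu\sqrt{2\pi}\,\|y\|}\Big)^{n-2}\bigg].$$
We have $\operatorname{vol}(\mathbb S^{n-2})^{1/n}\sim\sqrt{2\pi e/n}$ and $\log^2m=o(n)$. Taking $n$th roots and letting $\varepsilon\downarrow0$,
$$(\mathbb EN_\nu)^{1/n}\ge(1-o(1))\sqrt{\frac{em}n}\ \frac{r_\nu\kappa}{\sigma}.$$
By (15), this is the second bound.

*Step 5: the limits of $\gamma$.* As $\nu\downarrow0$, convexity shows that $r_\nu$ tends to the minimizer $1/\sqrt3$ of
$$\mathbb E\big|r|Z_1|-|Z_2|\big|=\sqrt{2/\pi}\,\big(2\sqrt{1+r^2}-r-1\big),\qquad r>0.$$
The density of $r|Z_1|-|Z_2|$ is jointly continuous in $r>0$ and its argument, and it equals $\sqrt{2/\pi}\,(1+r^2)^{-1/2}$ at zero. Therefore
$$\sigma^2=1-\tfrac43\sqrt{\tfrac3{2\pi}}\,\nu+o(\nu),\qquad \mathbb E\psi(|Z_2|)=1-\frac\nu{\sqrt{2\pi}}+o(\nu),$$
which gives the expansion at $0$.

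As $\nu\to\infty$, $\nu\psi$ tends to the identity, and $r_\nu$ tends to the minimizer $2/\pi$ of $\mathbb E(r|Z_1|-|Z_2|)^2$. By dominated convergence,
$$\gamma(\nu)^2\longrightarrow\frac{2/\pi}{1-4/\pi^2}=\Big(\frac\pi2-\frac2\pi\Big)^{-1}.\qquad∎$$
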